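# Follow the Boundary: When Score Gradients Find a Smooth Oracle Prediction Region in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal calibration gives a prediction region the right coverage, but a misspecified model can leave the region larger than necessary, however accurately it is fitted. Minimising size directly is a nonconvex problem. We study the case in which a score that is linear in $D$ given features describes only the *boundary* of the smallest region. The covariate distribution is arbitrary. The response is bounded and of fixed dimension, its conditional density departs from the oracle level at a rate comparable to the distance from the boundary, and the oracle regions lie in a known compact family of uniformly smooth shapes.

We prove a dichotomy. Suppose no boundary in the family is a proper subset of another, as with intervals or with any fixed number of boundary components. Then a polynomial-time method based on boundary-weighted score gradients has finite-sample coverage and excess volume $\widetilde O((D/m)^{2/3})$ from $O(m)$ observations, plus a $1/m$ term that is polynomial in the norm of the score. For scores of bounded norm, $D$ can be replaced by the rank of the features on the boundary, and for intervals and balls the rate is minimax up to a logarithm. For every other family, including "one or two intervals", a polynomial-time method would learn $k$-sparse noisy parities on $n$ variables in time $n^{O(\sqrt k)}$.

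## 1 Introduction

The smallest prediction region with a given marginal coverage is a level set of the true conditional density. A common way to approximate it is to fit a predictive density and calibrate its threshold. This can fail even when the model can represent the right region. A Gaussian model fitted to skewed responses, for example, eventually centres its interval at the mean. The shortest interval is generally centred elsewhere, and neither exact posterior computation nor threshold calibration moves the centre.

Moslemi, Liang and Shahbaba (2026) propose that effort should go to the few parameter directions that move the region's boundary. Their method, SCOPE, finds these directions from score gradients weighted towards the boundary. They justify the choice by a local, first-order sensitivity calculation and test its effect on oracle-region error in simulations. This raises a global question. If a model is right only about the boundary, can boundary gradients find the oracle region efficiently, at a statistical cost set by the number of directions that move it?

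We answer this question for linear scores and uniformly smooth regions. At a point on the current boundary, the data indicate whether the true density is above or below the oracle level. The resulting gradient has nonnegative inner product with the direction to the correct parameter, however far away that parameter is. Progress therefore continues until the current boundary is a *subset* of the true one.

The remaining danger is a missing piece of boundary, such as an undiscovered mode. What matters is whether the shape of the current region reveals that a piece is missing. If it does, a learner of merely constant accuracy can be directed to the affected inputs. If it does not, a hard computational problem can be hidden in the missing piece.

The paper makes three contributions, all under the regularity conditions of Section 3.

1. **A global guarantee for boundary guidance.** When no boundary in the shape family is a proper subset of another, we give a polynomial-time method, TRACE, with finite-sample coverage and vanishing excess volume. It needs no warm start, no condition on the covariate distribution, and no smoothness of the density in the covariates. An approximately specified boundary contributes its squared error (Theorem 1).

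2. **Boundary rank as the statistical dimension.** For scores of bounded norm, the excess volume is $O((r\log m/m)^{2/3})$, where $r$ is the rank of a population analogue of SCOPE's score operator. For intervals and balls, no valid method improves on $(r/m)^{2/3}$ once $m\ge r^{5/2}$ (Theorems 1 and 3).

3. **A matching computational obstruction.** A single pair of shapes with one boundary contained in the other rules out polynomial time, unless sparse noisy parities are much easier than is believed (Theorem 2). Under that hypothesis, the boundary condition characterises the tractable families.

## 2 Related Work

**Minimum-volume sets and conformal training.** Excess-mass and minimum-volume estimators have a long statistical theory (Hartigan, 1987; Polonik, 1995; Scott and Nowak, 2006), and cube-root rates are classical for such problems (Kim and Pollard, 1990). These results concern global optimisers of nonconvex criteria. The same is true of the excess-volume bound of Le Bars and Humbert (2025), whose implementation uses smoothed gradient descent. Other methods that optimise region size include those of Stutz et al. (2022), Kiyani et al. (2024) and Braun et al. (2026).

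Density-based regions are minimax when the whole conditional density is smooth (Lei and Wasserman, 2014; Ohn, 2026). For arbitrary distributions on $\mathbb R^q$ without covariates, Gao et al. (2025) compete with the best ball in polynomial time, up to a volume factor $\exp(q^{1/2+o(1)})$. We fix $q$, allow high-dimensional covariates, and obtain vanishing excess volume. To our knowledge, no earlier polynomial-time method does so when only the boundary is specified and the covariate distribution is arbitrary.

**Learning with bounded label noise.** Level-set estimation is classification against a uniform reference (Steinwart et al., 2005), and a correct boundary resembles the Massart noise model. For halfspaces under arbitrary distributions, efficient algorithms reach the noise bound (Diakonikolas et al., 2019), whereas optimal error requires superpolynomial statistical-query complexity (Chen et al., 2020). Localisation near the current boundary succeeds under structured marginals (Awasthi et al., 2017; Diakonikolas et al., 2020), and our sign argument comes from that literature. Even under Gaussian marginals, a rare class causes hardness (Diakonikolas et al., 2022). Here the geometry of the response space takes the place of assumptions on the covariates.

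**Borrowed tools.** We use the online Newton potential of Hazan et al. (2007), the online gradient bound of Zinkevich (2003), and polynomial approximation in a kernel space as in Shalev-Shwartz et al. (2011). Daniely (2015) combined polynomial regression with localisation for halfspaces on the sphere. Our hard instance hides a conjunction, in the spirit of Feldman (2011) and Chen et al. (2020), and uses the Chebyshev approximation of Nisan and Szegedy (1994). The main new ingredients are the shape check that links the coarse and fine learners, and the proof that the condition enabling this check is also necessary.

## 3 Problem Setup

Let $(X,Y)\sim P$, with $X$ in any measurable space and $Y\in\mathcal Y=[0,1]^q$. Write $p(y\mid x)$ for the conditional density and $|A|$ for Lebesgue measure. The oracle region is

$$C^\star(x)=\{y:p(y\mid x)\ge\tau\},\qquad \mathbb P\{Y\in C^\star(X)\}=1-\alpha .$$

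The level $\tau$ is unknown. Define

$$R_x(A)=\int_{A\triangle C^\star(x)}|p(y\mid x)-\tau|\,dy,\qquad R(C)=\mathbb E\,R_X(C(X)).$$

Integrating $p-\tau$ over the two regions gives

$$\tau\big(\mathbb E|C(X)|-\mathbb E|C^\star(X)|\big)=R(C)+\mathbb P\{Y\in C(X)\}-(1-\alpha). \tag{1}$$

Thus $C^\star$ has the least expected volume among all regions with coverage at least $1-\alpha$.

**Data roles.** We use three independent samples from $P$, each of size $m\ge2$. The guide set $\mathcal D_{\rm guide}$ produces candidate regions, $\mathcal D_{\rm sel}$ chooses one, and $\mathcal D_{\rm conf}$ calibrates it.

**Shapes.** For a nonempty compact $S\subset\mathcal Y$, let $d_S$ be the signed distance to $\partial S$, positive inside $S$. Fix $\gamma\in(0,1)$. Call $S$ *$\gamma$-regular* if the tube $\{|d_S|<\gamma\}$ lies in $\mathcal Y$ and $d_S$ is differentiable there with a $1/\gamma$-Lipschitz gradient. Decreasing $\gamma$ preserves regularity. A *shape family* is a nonempty set $\mathcal S$ of $\gamma$-regular shapes that is compact in the metric

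$$\mathsf d(S,T)=\sup_{\mathcal Y}|d_S-d_T|.$$

It is *boundary-separated* if

$$S,T\in\mathcal S,\quad \partial S\subseteq\partial T\quad\Longrightarrow\quad S=T. \tag{2}$$

The condition concerns boundaries, so one region may still contain another.

**Proposition 1 (Counting components).** *Any nonempty closed set of $\gamma$-regular shapes whose boundaries all have the same number of connected components is a boundary-separated shape family.*

This covers intervals, unions of exactly $j$ intervals, ellipsoids and smooth convex bodies, subject to uniform regularity. A fixed count is not necessary: one may combine intervals of length at least $0.5$ with pairs of intervals spanning at most $0.4$. For small $\gamma$, the family of all regular unions of one or two intervals violates (2).

**Assumption 1 (Regular crossing).** We have $\gamma\le\tau\le1/\gamma$ and $C^\star(x)\in\mathcal S$ for every $x$. With $d(x,y)=d_{C^\star(x)}(y)$,

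$$p(y\mid x)-\tau=\ell(x,y)\,d(x,y),\qquad \gamma\le\ell(x,y)\le1/\gamma .$$

The measurable function $\ell$ is unknown and need not be continuous in either argument.

**Scores.** We are given features $\phi(x,y)\in\mathbb R^D$, scaled to have norm at most one and to be 1-Lipschitz in $y$. The score $f_w=\langle w,\phi\rangle$ has parameter gradient $\phi$. For example, $\phi$ may stack a constant, a model's log-likelihood at an anchor, and its parameter gradient there. It may instead stack a constant and the likelihoods of several posterior draws, in which case the class contains the density-level regions of every reweighting of those draws.

Fix $B\ge1$, and call $w$ *admissible* if $\|w\|\le B$ and $\sup|f_w|\le1$. The boundary approximation error is

$$a_w(x)=\sup_{y\in\mathcal Y}\ \min_{\gamma\le l\le1}|f_w(x,y)-l\,d(x,y)|,\qquad \mathcal A_B=\inf_{w\text{ admissible}}\mathbb E\,a_w(X)^2 .$$

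The boundary is *well specified* if $\mathcal A_B=0$. For instance, if $C^\star(x)=[\beta_1^\top x,\beta_2^\top x]$, the score $(y-\beta_1^\top x)(\beta_2^\top x-y)$ has zero error and is linear in $(y^2,yx,xx^\top)$.

The *boundary operator* is

$$M_\star=\mathbb E\int_{\partial C^\star(X)}\phi(X,u)\phi(X,u)^\top du,$$

where $du$ is surface measure, or counting measure when $q=1$. It is a population analogue of SCOPE's weighted gradient operator, taken at the oracle boundary with zero bandwidth.

**Conventions.** The positive constants $c,K$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(q,\gamma,\mathcal S)$ unless stated otherwise. Evaluating a feature coordinate, or the signed distance and normal of one of finitely many fixed shapes, counts as one operation.

## 4 TRACE

TRACE (*Template-checked Refinement And Conformal Evaluation*) processes the guide observations sequentially. At each input it checks whether the current score resembles a shape in $\mathcal S$. If so, it refines the boundary. Otherwise it consults a coarse learner. Throughout this section, $\mathcal S$ is boundary-separated. Appendix B lists the fixed constants in the order in which they are chosen.

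### 4.1 Where to Look: Boundaries as Graphs over Templates

For $T\in\mathcal S$, let $\mathbf n=\nabla d_T$, and let $\pi_T(y)=y-d_T(y)\mathbf n(y)$ project the tube onto $\partial T$. Given a small constant $\sigma$, a *graph* is a pair $(T,s)$ with $s:\partial T\to[-2\sigma,2\sigma]$ measurable. Its boundary points, height function and region are

$$b(u)=u+s(u)\mathbf n(u),\qquad Z(y)=d_T(y)-s(\pi_Ty)\,\mathbf 1\{|d_T(y)|<\gamma/4\},\qquad C_{T,s}=\{Z\ge0\}.$$

Its *energy* relative to a shape $S$ is

$$e=\int_{\partial T}d_S(b(u))^2\,du .$$

Energy measures how far the graph lies from $\partial S$. It does not directly penalise parts of $\partial S$ that the graph misses. Under (2), it controls the whole region nevertheless.

**Proposition 2 (Boundary energy controls the region).** *There is $\sigma\in(0,\gamma/32]$ such that, for every graph and every $S\in\mathcal S$,*

$$\int_{C_{T,s}\triangle S}|d_S|\asymp e. \tag{3}$$

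*Moreover, for every $x$ there is a matrix $E\succeq0$ with $\operatorname{tr}E\lesssim e$ such that*

$$\int_{\partial T}\phi(x,b(u))\phi(x,b(u))^\top du\preceq K\int_{\partial S}\phi(x,u)\phi(x,u)^\top du+E. \tag{4}$$

Fix this $\sigma$, put $\kappa=\gamma\sigma/4$, and choose a bandwidth $h\in[\sigma/m,\sigma]$. TRACE uses a fixed finite set of templates $\mathcal T\subset\mathcal S$. For each template, take finite $\kappa/(2mB)$-nets of the two surfaces $\{d_T=\pm\sigma\}$, and call their elements *checkpoints*. A parameter $w$ *passes* at $x$ if some $T\in\mathcal T$ satisfies

$$\operatorname{sgn}(d_T(y))\,f_w(x,y)\ge\kappa\quad\text{at every checkpoint }y\text{ of }T. \tag{5}$$

All iterates will have $\|w\|\le mB$. For the first template satisfying (5), the score then changes sign on every segment $u+[-\sigma,\sigma]\mathbf n(u)$. Bisection gives $s(u)\in[-\sigma,\sigma]$ with

$$|f_w(x,b(u))|\le h. \tag{6}$$

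This assigns a graph to $(w,x)$, and $s$ is evaluated only where needed. If $w$ does not pass, assign a fixed default graph $(T_0,0)$. Let $\mathcal E(w)$ be the energy of the assigned graph relative to $C^\star(X)$, averaged over $X$.

### 4.2 How to Move: Boundary Gradients and Exploration

Fix a trial level $\lambda\in[\gamma,1/\gamma]$ and a ridge parameter $\rho$, with either $\rho=B^{-2}$ or $\rho\ge1$. Start from $w_1=0$ and $A_0=\rho I$. Guide observation $(X_t,Y_t)$ produces a vector $g_t$ in one of two ways.

**Boundary rounds.** If $w_t$ passes at $X_t$, use its graph to define

$$\omega(y)=h^{-1}\mathbf 1\{|Z(y)|\le h\},\qquad \bar y=b(\pi_Ty)\quad\text{when }\omega(y)>0 .$$

Draw $U_t$ uniformly from $\mathcal Y$ and set

$$g_t=\omega(Y_t)\,\phi(X_t,\bar Y_t)-\lambda\,\omega(U_t)\,\phi(X_t,\bar U_t). \tag{7}$$

**Exploration rounds.** The coarse learner uses fixed points $y_1,\dots,y_N\in\mathcal Y$, a fixed degree $J$, and the kernel

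$$\mathcal K(x,x')=\Big(1+\sum_{i=1}^N\langle\phi(x,y_i),\phi(x',y_i)\rangle\Big)^J.$$

It stores functions $v=(v_T)_{T\in\mathcal T}$ in the associated Hilbert space $\mathcal H$, initially zero. If $w_t$ does not pass, it takes three steps.

1. With $\Pi$ the Euclidean projection onto the probability simplex, set
$$v\leftarrow v+\frac{\mathcal K(X_t,\cdot)}{\mathcal K(X_t,X_t)}\big(\Pi v(X_t)-v(X_t)\big).$$
2. Draw a template $\widehat T_t$ from $v(X_t)$. Take one of its checkpoints $y$ at which (5) fails, and set
$$g_t=\frac{\operatorname{sgn}(d_{\widehat T_t}(y))\,\phi(X_t,y)}{\max\{1,|f_{w_t}(X_t,y)|\}}. \tag{8}$$
3. For every $T$, set $v_T\leftarrow v_T+\eta_0\big(\mathbf 1\{Y_t\in T\}-\lambda|T|\big)\mathcal K(X_t,\cdot)$.

**Update.** After either kind of round, with $\eta=\eta_1h$, set

$$A_t=A_{t-1}+\eta^2g_tg_t^\top,\qquad w_{t+1}=w_t+\eta A_t^{-1}g_t. \tag{9}$$

Here $\eta_0,\eta_1$ are small constants. Since $\eta^2g_t^\top A_t^{-1}g_t\le1$, each step has length at most $\rho^{-1/2}\le B$. Hence $\|w_t\|\le mB$.

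Define

$$\Gamma=\begin{cases}D\log(2mB),&\rho=B^{-2},\\[2pt] \rho B^2+\log m+\log\det(I+mhM_\star/\rho),&\rho\ge1,\end{cases}$$

taking either value if both cases apply, and put

$$\varepsilon_m=h^2+\frac{\Gamma}{mh}+\mathcal A_B+\frac{B^{2J}}m. \tag{10}$$

**Proposition 3 (Global progress).** *Under Assumption 1,*

$$\frac1m\sum_{t=1}^m\mathbb E\,\mathcal E(w_t)\lesssim\varepsilon_m+(\lambda-\tau)^2 .$$

### 4.3 Selecting the Candidate

Run Section 4.2 for each $\lambda$ in a grid of $[\gamma,1/\gamma]$ with spacing $m^{-1/2}$. Every iterate is a candidate, giving $O(m^{3/2})$ candidates in total.

Attach an independent uniform $U\in\mathcal Y$ to each observation in $\mathcal D_{\rm sel}$, and write $\mathbb P_m$ for the empirical average. For a candidate with region $C$ and weight $\omega$, both depending on $X$, compute

$$\widehat V=\mathbb P_m\mathbf 1\{U\in C\},\qquad \widehat\Delta=1-\alpha-\mathbb P_m\mathbf 1\{Y\in C\},\qquad \widehat\tau=\frac{\mathbb P_m\,\omega(Y)}{\mathbb P_m\,\omega(U)} .$$

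Clip $\widehat\tau$ to $[\gamma,1/\gamma]$, and set it to one if the denominator vanishes. Select the candidate $\widehat w$ minimising

$$Q=\widehat V+\widehat\Delta/\widehat\tau+K_0\widehat\Delta^2, \tag{11}$$

where $K_0$ is a large constant. This is an augmented Lagrangian. Its middle term estimates the volume needed to correct the candidate's coverage.

**Proposition 4 (Selection without the oracle level).** *Under Assumption 1, $\mathbb E\,\mathcal E(\widehat w)\lesssim\varepsilon_m$.*

### 4.4 Setting the Region Threshold

Let $Z(x,y)$ be the height function of the selected graph at $x$, and use $-Z$ as the nonconformity score. Let $\widehat t$ be its $\lceil(m+1)(1-\alpha)\rceil$-th smallest value on $\mathcal D_{\rm conf}$, or $+\infty$ if this rank exceeds $m$. TRACE returns

$$\widehat C(x)=\{y\in\mathcal Y:-Z(x,y)\le\widehat t\,\}.$$

### 4.5 Efficiency and Validity

**Theorem 1 (Polynomial-time recovery of the oracle region).** *Let $\mathcal S$ be a boundary-separated shape family. TRACE runs in time polynomial in $(m,D,B)$, with degree depending only on $q$. For every $P$,*

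$$\mathbb P\{Y_{\rm new}\in\widehat C(X_{\rm new})\}\ge1-\alpha .$$

*Under Assumption 1, with $\varepsilon_m$ as in (10),*

$$\mathbb E|\widehat C(X)|-\mathbb E|C^\star(X)|\lesssim\varepsilon_m,\qquad \mathbb E|\widehat C(X)\triangle C^\star(X)|\lesssim\sqrt{\varepsilon_m}.$$

Tuning $h$ and $\rho$ gives the following bounds on excess volume, each in addition to $\mathcal A_B+B^{2J}/m$.

| Setting | $\rho$ | Leading term |
|---|---|---|
| $D$ features | $B^{-2}$ | $\big(D\log(2mB)/m\big)^{2/3}$ |
| $\operatorname{rank}M_\star\le r$, any $D$ | $1$ | $\big((B^2+r\log m)/m\big)^{2/3}$ |
| Any spectrum, any $D$ | $\max\{1,\sqrt{mh}/B\}$ | $(B^2/m)^{2/5}$ |

In each row, $h/\sigma$ is the square root of the leading term, truncated at one. The last two rows use $\operatorname{tr}M_\star\lesssim1$.

The second row makes SCOPE's principle quantitative. Directions that do not affect the score on the oracle boundary enter only through the norm bound, and the algorithm need not be told which directions they are.

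## 5 Lower Bounds

### 5.1 A Missing Boundary Component Is Hard to Find

In the *$k$-sparse noisy parity* problem, an unknown set $I\subset\{1,\dots,n\}$ has size $k$. One observes independent pairs $(z,\chi)$, where $z$ is uniform on $\{\pm1\}^n$ and $\chi=\prod_{i\in I}z_i$ with its sign flipped independently with probability $1/4$. The goal is to recover $I$ with probability at least $2/3$. Known algorithms take time $n^{\Omega(k)}$ (see Valiant, 2015), and this is commonly conjectured to be necessary.

**Theorem 2 (Boundary separation is necessary).** *Suppose a shape family $\mathcal S$ violates (2), and let $\gamma$ be sufficiently small depending on $\mathcal S$. Suppose an algorithm, given $\phi,\alpha,B,\varepsilon$ and samples, achieves marginal coverage at least $1-\alpha$ and expected excess volume at most $\varepsilon$ whenever Assumption 1 holds and $\mathcal A_B=0$. Suppose its running time, including membership tests for its output, is at most $F(\varepsilon)(DB)^{K}$ for some function $F$ and constant $K$.*

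*Then, for every $k\ge2$, $k$-sparse noisy parity can be solved in time $O_k(n^{K'\sqrt k})$, where $K'$ does not depend on $k$.*

For a boundary-separated family, Theorem 1 supplies such an algorithm for every sufficiently small $\gamma$, with $F$ polynomial in $1/\varepsilon$. Under the parity conjecture, therefore, **the well-specified problem is solvable in polynomial time for every sufficiently small fixed $\gamma$ if and only if the shape family satisfies (2).**

### 5.2 The Boundary-Rank Rate Is Minimax

**Theorem 3 (Statistical lower bound).** *Let $\alpha\le1/4$. Suppose $\mathcal S$ contains every ball of radius $1/4$ whose centre is within $1/20$ of the centre of $\mathcal Y$. There are $\gamma_0,B_0,c>0$, depending only on $(q,\alpha)$, with the following property.*

*For $\gamma\le\gamma_0$, $r\ge1$ and $m\ge r^{5/2}$, there are features with $D=r+2$ and a finite set of distributions satisfying Assumption 1 with $\mathcal A_{B_0}=0$. Any procedure that uses $3m$ observations and has marginal coverage at least $1-\alpha$ on this set has expected excess volume at least $c(r/m)^{2/3}$ on one of its members.*

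Here $\operatorname{rank}M_\star\le r+2$ and $B_0$ is constant. For boundary-separated families, Theorem 1 matches this bound up to $(\log m)^{2/3}$.

## 6 Discussion and Conclusion

Boundary-weighted score gradients carry global information. In the setting studied here, they drive the current boundary onto the true one without a good initial value. Whether this recovers the whole region efficiently depends on one property of the shape family: an incomplete boundary must be recognisable as incomplete. When it is, the search for components needs only constant accuracy, and boundary gradients supply the remaining precision.

The results have several limits. The response dimension is fixed, and the score is linear in given features. Uniform regularity excludes empty regions and inputs at which two components merge. The constants, including the exponent $J$, come from compactness and may be very large. The term $B^{2J}/m$ can therefore dominate at realistic sample sizes, and we make no claim about practical speed. TRACE also uses independent calibration, so the theorems do not analyse SCOPE's sampler or its reuse of guide data.

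Useful next steps are explicit constants for intervals, a treatment of merging components, and versions for high-dimensional responses. It would also be valuable to know when an inexpensive approximate posterior can serve as the coarse learner.

## Appendix A: Proofs

### A.1 Tubular Coordinates

Let $T$ be $\gamma$-regular. The function $d_T$ is 1-Lipschitz and has unit gradient on the tube, so its gradient lines there are straight. Hence $(u,t)\mapsto u+t\mathbf n(u)$ maps $\partial T\times(-\gamma,\gamma)$ bijectively onto the tube, with inverse $(\pi_T,d_T)$. Both maps are Lipschitz with absolute constants. We use three facts, whose constants depend only on $(q,\gamma)$.

**(G1)** On the tube, $dy\asymp du\,dt$. Thus $\partial T$ has area $\lesssim1$, and $|\{y\in\mathcal Y:|d_T|\le\epsilon\}|\lesssim\epsilon$ for all $\epsilon>0$. For $\epsilon\le\gamma$, the part of $\partial T$ within $\epsilon$ of a boundary point has area $\gtrsim\epsilon^{q-1}$, because it contains the projection of the ball of radius $\epsilon/2$ about that point.

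**(G2)** Every measurable $A\subset\mathcal Y$ satisfies $|A|^2\lesssim\int_A|d_T|$. To see this, optimise over $\epsilon$ in $|A|\le K\epsilon+\epsilon^{-1}\int_A|d_T|$.

**(G3)** Suppose $S$ is also $\gamma$-regular and $\mathsf d(S,T)\le\gamma/32$. Then $t\mapsto d_S(u+t\mathbf n(u))$ has derivative in $[1/2,1]$ for $|t|\le\gamma/4$.

Indeed, over a further step of length $\gamma/4$, this function increases by at least $\gamma/4-\gamma/16$. The step stays in the tube of $S$, so the Taylor remainder is at most $\gamma/32$. The derivative is therefore at least $5/8$.

It follows that each normal segment contains exactly one point $b^\star(u)=u+s^\star(u)\mathbf n(u)$ of $\partial S$, with $|s^\star|\le\gamma/32$. The map $b^\star:\partial T\to\partial S$ is a bijection with Lipschitz inverse $\pi_T$. Outside $\{|d_T|<\gamma/4\}$, the two shapes agree.

### A.2 Proof of Proposition 1

By Arzelà–Ascoli, any sequence of signed distances of $\gamma$-regular shapes has a subsequence converging locally uniformly to some $d$. Their gradients converge locally uniformly on $\{|d|<\gamma\}\subset\mathcal Y$. Hence $d$ has a unit, $1/\gamma$-Lipschitz gradient there. As a limit of distance functions, $|d|$ is the distance to its zero set. That set is the boundary of $\{d\ge0\}$, since the gradient does not vanish on it. The $\gamma$-regular shapes thus form a compact space, and so does any closed subset.

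If $\partial S\subseteq\partial T$, then $\partial S$ is both open and closed in $\partial T$, because both are compact $C^1$ hypersurfaces. Equal component counts force $\partial S=\partial T$, so $|d_S|=|d_T|$. Both functions change sign across the common boundary. The ratio $d_S/d_T$ therefore extends to a locally constant function on $\mathbb R^q$. It equals one outside $\mathcal Y$, so $S=T$. $\square$

### A.3 Proof of Proposition 2

**Nearby shapes.** Suppose $\mathsf d(S,T)\le\gamma/32$. By (G3), the set $C_{T,s}\triangle S$ consists of the normal segments between heights $s(u)$ and $s^\star(u)$. On these segments, $|d_S(u+t\mathbf n(u))|\asymp|t-s^\star(u)|$. By (G1), both sides of (3) are comparable to $\int(s-s^\star)^2du$.

For (4), suppress $x$ and put $\xi=\phi(b)-\phi(b^\star)$. Then

$$\phi(b)\phi(b)^\top\preceq2\phi(b^\star)\phi(b^\star)^\top+2\xi\xi^\top,\qquad \|\xi\|\le|s-s^\star|\le2|d_S(b)|.$$

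Since $b^\star$ has a Lipschitz inverse, it pushes surface measure on $\partial T$ to at most a constant multiple of surface measure on $\partial S$. Integration gives (4).

**Distant shapes.** The pairs in $\mathcal S^2$ with $\mathsf d(S,T)\ge\gamma/32$ form a compact set. On this set consider

$$\max_{\partial T}|d_S|\qquad\text{and}\qquad\int_{S\triangle T}|d_S|. \tag{12}$$

Both functions are continuous. Indeed, the Hausdorff distance between $\partial T$ and $\partial T'$ is at most $\mathsf d(T,T')$, and $|T\triangle T'|\lesssim\mathsf d(T,T')$ by (G1).

The first function is positive by (2). The second is positive because a regular shape is the closure of its interior, so distinct shapes differ on an open set. Both are therefore at least some $\kappa_0\in(0,\gamma]$.

Take $\sigma\le\min\{\gamma/32,\kappa_0/8\}$. Within distance $\kappa_0/4$ of a maximiser in (12), we have $|d_S(b(u))|\ge\kappa_0/2$. Thus $e\gtrsim1$ by (G1). Also $|C_{T,s}\triangle T|\le K\sigma$, with $K$ independent of $\sigma$. Decreasing $\sigma$ makes the left side of (3) at least $\kappa_0/2$.

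Both sides of (3) are now comparable to one. For (4), take $E$ to be its entire left side. $\square$

### A.4 Proof of Proposition 3

Fix an admissible $w^\star$ with $\mathbb E\,a_{w^\star}(X)^2\le\mathcal A_B+1/m$. Write $f^\star=f_{w^\star}$ and $a=a_{w^\star}$. Define

$$G_t=\langle g_t,w^\star-w_t\rangle,\qquad \zeta_t=a(X_t)^2+h^2+(\lambda-\tau)^2,\qquad \zeta=\mathbb E\zeta_t .$$

Let $L_t$ be the energy of the current graph relative to $C^\star(X_t)$ on a boundary round, and let $L_t=1$ on an exploration round. Put $\Lambda=\mathbb E\sum_tL_t$. Energies are bounded, so $\sum_t\mathbb E\,\mathcal E(w_t)\lesssim\Lambda\lesssim m$. It suffices to bound $\Lambda$.

Write $\mathbb E_t$ for expectation given the past and $X_t$. This conditioning determines the type of round. Assumption 1 also gives $p\lesssim1$.

**Step 1: boundary rounds.** For $\omega(y)>0$ we have $\|y-\bar y\|\le h$. Put $\bar d=d(X_t,\bar y)$. Assumption 1, the definition of $a$, and (6) give

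$$p(y\mid X_t)-\lambda=\ell\bar d+O(\sqrt{\zeta_t}),\qquad (f^\star-f_{w_t})(X_t,\bar y)=l\bar d+O(\sqrt{\zeta_t}),$$

with $\ell,l\in[\gamma,1/\gamma]$. Their product is at least $\gamma^2\bar d^{\,2}/2-K\zeta_t$. For every nonnegative $F$, (G1) gives

$$\int\omega(y)F(\bar y)\,dy\asymp\int_{\partial T}F(b(u))\,du. \tag{13}$$

It follows that

$$\mathbb E_tG_t=\int\omega(y)\big(p(y\mid X_t)-\lambda\big)(f^\star-f_{w_t})(X_t,\bar y)\,dy\ge cL_t-K\zeta_t. \tag{14}$$

Using $\omega^2=\omega/h$, (13) and (4), we also obtain

$$\mathbb E_tG_t^2\le\frac Kh(L_t+\zeta_t),\qquad \mathbb E_tg_tg_t^\top\preceq\frac Kh\Big(\int_{\partial C^\star(X_t)}\phi\phi^\top du+E_t\Big), \tag{15}$$

where $E_t\succeq0$ and $\operatorname{tr}E_t\le L_t$.

**Step 2: a polynomial rule for choosing templates.** We claim that for every $\epsilon_0>0$ there are templates $\mathcal T$, points $y_1,\dots,y_N$, and a polynomial map $\Psi$ from $[-1,1]^N$ to the simplex on $\mathcal T$ such that

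$$v^\star(x)=\Psi\big(f^\star(x,y_1),\dots,f^\star(x,y_N)\big)$$

satisfies

$$\sum_Tv_T^\star(x)R_x(T)\le\epsilon_0+K_{\epsilon_0}a(x)^2. \tag{16}$$

The templates, points and map depend only on $(q,\gamma,\mathcal S,\epsilon_0)$.

For small $\nu\le\gamma/4$, let $\mathcal T$ be a $\nu/2$-net of $\mathcal S$ and let $\{y_i\}$ be a $\nu$-net of $\mathcal Y$. Define the continuous functions

$$\mu_T(z)=\min\{\operatorname{sgn}(d_T(y_i))\,z_i:\ |d_T(y_i)|\ge\nu\}.$$

Put $z_i=f^\star(x,y_i)$ and suppose $a(x)\le\gamma\nu/8$. A template within $\nu/2$ of $C^\star(x)$ then has $\mu_T(z)\ge3\gamma\nu/8$.

Conversely, suppose $\mu_T(z)>\gamma\nu/8$. Then $d_T$ and $d(x,\cdot)$ have the same sign at every net point with $|d_T|\ge\nu$. Comparing a response with its nearest net point shows that

$$T\triangle C^\star(x)\subseteq\{|d_T|<2\nu\}\cup\{|d(x,\cdot)|\le\nu\}.$$

Thus $R_x(T)\le K\nu$, with $K$ independent of $\nu$.

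For a sufficiently large constant $\beta$, probabilities proportional to $e^{\beta\mu_T(z)}$ give total mass at most $\nu$ to templates with $\mu_T(z)\le\gamma\nu/8$. These probabilities are continuous in $z$. Their multivariate Bernstein polynomials converge uniformly and take values in the simplex. Let $\Psi$ be one that is within $\nu$ in $\ell_1$ norm.

For small $\nu$, this proves (16) when $a(x)\le\gamma\nu/8$. Otherwise (16) follows from $R_x(T)\lesssim1$.

Let $J\ge1$ bound the total degree of $\Psi$. Each monomial in $v^\star$ is a product of at most $J$ linear functionals of $(\phi(x,y_i))_{i\le N}$, each of norm at most $B$. Hence $\|v^\star\|_{\mathcal H^{\mathcal T}}\le K_{\epsilon_0}B^J$.

**Step 3: exploration rounds.** Apply the compactness argument for the second function in (12) to pairs at distance at least $\sigma/2$. With Assumption 1, it gives $\kappa_1>0$ such that

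$$\mathsf d(T,C^\star(x))\ge\sigma/2\quad\Longrightarrow\quad R_x(T)\ge\kappa_1\qquad(T\in\mathcal S).$$

Apply Step 2 with $\epsilon_0=\kappa\kappa_1/36$. Let $\sum_{\rm ex}$ denote summation over exploration rounds, and let $N_{\rm ex}$ be their number.

The first exploration step is the Hilbert-space projection onto the functions whose value at $X_t$ lies in the simplex. That set contains $v^\star$, so the projection does not increase the distance to $v^\star$. Write $v_t$ for the projected function, and put $\varrho_{t,T}=\mathbf 1\{Y_t\in T\}-\lambda|T|$. Expanding the squared distance after the third step and telescoping gives

$$\sum_{\rm ex}\langle\varrho_t,v^\star(X_t)-v_t(X_t)\rangle\le\frac{\|v^\star\|^2}{2\eta_0}+K\eta_0N_{\rm ex}.$$

Up to a term independent of $T$,

$$\mathbb E_t\varrho_{t,T}=-R_{X_t}(T)+(\tau-\lambda)|T|.$$

Choose $\eta_0$ with $K\eta_0\le\epsilon_0$. Using (16) and $|\lambda-\tau|\le\epsilon_0+(\lambda-\tau)^2/\epsilon_0$, we obtain

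$$\mathbb E\sum_{\rm ex}R_{X_t}(\widehat T_t)\le3\epsilon_0\,\mathbb EN_{\rm ex}+K(m\zeta+B^{2J}). \tag{17}$$

Now consider (8), with checkpoint $y$ and sign $\varsigma=\operatorname{sgn}d_{\widehat T_t}(y)$. We always have $\|g_t\|\le1$ and $|G_t|\le2$.

If $R_{X_t}(\widehat T_t)<\kappa_1$ and $a(X_t)\le\kappa/2$, then $\varsigma d(X_t,y)\ge\sigma/2$. Therefore

$$\varsigma f^\star(X_t,y)\ge\gamma\sigma/2-\kappa/2=3\kappa/2,\qquad\text{whereas}\qquad\varsigma f_{w_t}(X_t,y)<\kappa .$$

This gives $G_t\ge\kappa/2$ when $|f_{w_t}(X_t,y)|\le1$, and $G_t\ge1$ otherwise. Consequently, on every exploration round,

$$G_t\ge\frac\kappa2-\frac{3R_{X_t}(\widehat T_t)}{\kappa_1}-\frac{12\,a(X_t)^2}{\kappa^2}.$$

Together with (17), this yields

$$\mathbb E\sum_{\rm ex}G_t\ge\frac\kappa4\,\mathbb EN_{\rm ex}-K(m\zeta+B^{2J}). \tag{18}$$

**Step 4: the Newton potential.** Combining both kinds of round gives

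$$\mathbb E\sum_tG_t\ge c\Lambda-K(m\zeta+B^{2J}),\qquad \mathbb E\sum_tG_t^2\le\frac Kh(\Lambda+m\zeta),$$

$$\mathbb E\sum_tg_tg_t^\top\preceq\frac Kh(mM_\star+E),\qquad E\succeq0,\quad\operatorname{tr}E\le\Lambda .$$

These constants do not depend on $\eta_1$. Update (9) satisfies

$$\|w_{t+1}-w^\star\|_{A_t}^2=\|w_t-w^\star\|_{A_{t-1}}^2-2\eta G_t+\eta^2G_t^2+\eta^2g_t^\top A_t^{-1}g_t .$$

The last term equals $1-\det A_{t-1}/\det A_t$, which is at most $\log(\det A_t/\det A_{t-1})$. Sum over $t$, take expectations, and use concavity of $\log\det$. For $\eta_1\le1$,

$$\eta_1h\big[(2c-K\eta_1)\Lambda-K(m\zeta+B^{2J})\big]\le\rho B^2+\log\det\Big(I+\frac{K\eta_1^2h}{\rho}(mM_\star+E)\Big). \tag{19}$$

If $\rho=B^{-2}$, the right side is $\lesssim D\log(2mB)$, because $\operatorname{tr}(mM_\star+E)\lesssim m$.

If $\rho\ge1$ and $K\eta_1^2\le1$, the right side is at most

$$\rho B^2+\log\det(I+mhM_\star/\rho)+K\eta_1^2h\Lambda .$$

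Here we used $\log\det(I+F+F')\le\log\det(I+F)+\operatorname{tr}F'$ for $F,F'\succeq0$.

For a sufficiently small constant $\eta_1$, both cases give

$$\Lambda\lesssim m\zeta+B^{2J}+\Gamma/h .$$

Dividing by $m$ proves the proposition. $\square$

### A.5 Proof of Proposition 4

One trial level has $(\lambda-\tau)^2\le1/m$. Proposition 3 therefore gives $\mathbb E\min_w\mathcal E(w)\lesssim\varepsilon_m$, where the minimum is over candidates. Condition on the candidates, and put

$$\delta^2=h^2+\frac{\log m}{mh}\lesssim\varepsilon_m .$$

Then $\log m/m\le\delta^3$. We may assume that $\delta$ is below any fixed constant, since otherwise boundedness of the energy proves the claim.

Consider a candidate with region $C$ and mean energy $\mathcal E$. By (3), Assumption 1, (G2) and Jensen's inequality,

$$R(C)\asymp\mathcal E,\qquad \mathbb E|C\triangle C^\star|\lesssim\sqrt{\mathcal E},\qquad |\mathbb P\{Y\in C\}-(1-\alpha)|\lesssim\sqrt{\mathcal E}. \tag{20}$$

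The variable

$$\xi=\tau(\mathbf 1_C-\mathbf 1_{C^\star})(U)-(\mathbf 1_C-\mathbf 1_{C^\star})(Y)$$

is bounded, has mean $R(C)$, and has second moment $\lesssim\sqrt{\mathcal E}$. The variables $\omega(Y)$ and $\omega(U)$ are bounded by $1/h$ and have second moments $\lesssim1/h$. By (13) and Cauchy–Schwarz,

$$\mathbb E\,\omega(U)\gtrsim1,\qquad |\mathbb E[\omega(Y)-\tau\omega(U)]|\lesssim\sqrt{\mathcal E}+h .$$

Apply Bernstein's inequality and a union bound over the $O(m^{3/2})$ candidates. With probability at least $1-1/m$, every candidate satisfies $\mathbb P_m\omega(U)\gtrsim1$ and

$$|\mathbb P_m\xi-R(C)|\le K(\mathcal E^{1/4}\delta^{3/2}+\delta^3)\le\tfrac12R(C)+K'\delta^2,$$

$$|\widehat\Delta|+|\widehat\tau-\tau|\lesssim\sqrt{\mathcal E}+\delta .$$

The second inequality in the first line is Young's inequality. For a quantity $Q_0$ common to all candidates, (11) can be written as

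$$Q-Q_0=\frac{\mathbb P_m\xi}\tau+\widehat\Delta\Big(\frac1{\widehat\tau}-\frac1\tau\Big)+K_0\widehat\Delta^2 .$$

The last two terms sum to at least

$$-\frac{(1/\widehat\tau-1/\tau)^2}{4K_0}\ge-\frac{K(\mathcal E+\delta^2)}{K_0}.$$

Fixing $K_0$ large enough gives

$$c\,\mathcal E-K\delta^2\le Q-Q_0\le K(\mathcal E+\delta^2).$$

Hence $\mathcal E(\widehat w)\lesssim\min_w\mathcal E(w)+\delta^2$ on this event. Its complement contributes $O(1/m)$ to the expectation. $\square$

### A.6 Proof of Theorem 1

The score is independent of $\mathcal D_{\rm conf}$, so coverage follows from the split-conformal rank argument (Lei et al., 2018). Appendix B verifies the running time.

For the size bounds, condition on $\widehat w$ and write $\mathcal E=\mathcal E(\widehat w)$. Put

$$C_t=\{-Z\le t\},\qquad F(t)=\mathbb P\{Y\in C_t(X)\}.$$

For $|t|\le\sigma$, the set $C_t(x)$ is the region of the graph $(T,s-t)$. Proposition 2 and the Lipschitz property of $d$ give

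$$R(C_t)\lesssim\mathcal E+t^2. \tag{21}$$

The band $C_t\triangle C_0$ has normal thickness $|t|$. Integrating $p\ge\tau-|d|/\gamma$ over it and using (G1),

$$|F(t)-F(0)|\ge|t|\big(c-K\sqrt{\mathcal E}-K|t|\big).$$

Since $F$ is monotone, there is a constant $t_0\in(0,\sigma]$ such that, whenever $\mathcal E\le t_0^2$,

$$|F(t)-F(0)|\gtrsim\min\{|t|,t_0\}\qquad\text{for all }t\in(-\infty,\infty]. \tag{22}$$

The level sets of $Z(x,\cdot)$ are null, since they are contained in normal graphs and level sets of a distance function. Thus $F$ is continuous. The variable $F(\widehat t)$ is then the corresponding order statistic of $m$ uniform variables, or one if $\widehat t=\infty$. Its mean lies in $[1-\alpha,\,1-\alpha+1/(m+1)]$, and its variance is at most $1/m$.

By (20) and (22), if $\mathcal E\le t_0^2$ then

$$\mathbb E\min\{|\widehat t|,t_0\}^2\lesssim\mathcal E+1/m .$$

Together with (21) and the bound $R\lesssim1$, this gives $\mathbb E\,R(\widehat C)\lesssim\mathcal E+1/m$. The same conclusion is immediate when $\mathcal E>t_0^2$.

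Proposition 4 now gives $\mathbb E\,R(\widehat C)\lesssim\varepsilon_m$ unconditionally. Identity (1) and the mean of $F(\widehat t)$ yield the volume bound. Assumption 1, (G2) and Jensen's inequality yield the symmetric-difference bound. $\square$

### A.7 Proof of Theorem 2

Both lower bounds use one construction. Given a shape $S$ and a function $g=l\,d_S$ with $1/2\le l(y)\le2$, put

$$p[g]=\tau+c_+\frac{g_+}{\int_{\mathcal Y}g_+}-c_-\frac{g_-}{\int_{\mathcal Y}g_-},\qquad c_\pm>0,\quad\tau+c_+-c_-=1, \tag{23}$$

where $g_+$ and $g_-$ are the positive and negative parts. If $c_-/\tau$ is small, this is a density bounded below by $\tau/2$. Its region at level $\tau$ is $S$, and it satisfies the crossing condition for all sufficiently small $\gamma$.

Choose distinct $S_0,S_1\in\mathcal S$ with $\partial S_0\subseteq\partial S_1$. Constants in the construction below depend only on these shapes and $q$. Their signed distances satisfy

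$$|d_1|\le|d_0|. \tag{24}$$

**Densities.** Take $\tau=1$ and $c_+=c_-$ so small that $p_i=p[d_i]$ satisfies $|p_i-1|\le1/10$. By (24), $|p_1-1|\le K_1|p_0-1|$ for some $K_1$. Set

$$\beta=\frac1{2(1+K_1)},\qquad p_\psi=p_0+\psi(p_1-p_0).$$

For $|\psi|\le\beta$, the function $p_\psi-1$ lies between $\frac12(p_0-1)$ and $\frac32(p_0-1)$. Also, $p_2$ and $p_{-2}$ are probability densities, which can be sampled by rejection.

**Transforming parity samples.** Given $(z,\chi)$, construct $X\in\{0,1\}^n$ independently across coordinates. If $z_i=-1$, put $X_i=0$. If $z_i=1$, put $X_i=1$ with probability $2\beta/(1+\beta)$. Then

$$\mathbb P\{X_i=1\}=\frac\beta{1+\beta}\le\frac13,\qquad \mathbb E[z_i\mid X_i=1]=1,\qquad \mathbb E[z_i\mid X_i=0]=-\beta .$$

Draw $Y$ from $p_{2\chi}$. The coordinates of $z$ are independent given $X$, so the conditional density of $Y$ is $p_{\psi(x)}$, where

$$\psi(x)=2\,\mathbb E[\chi\mid X=x]=(-\beta)^{\#\{i\in I:\,x_i=0\}} .$$

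Let $H(x)=\prod_{i\in I}x_i$. The region at level one is $S_{H(x)}$. Assumption 1 holds with $\gamma$ independent of $n$ and $k$. The corresponding miscoverage $\alpha$ depends on $k$ but not on $I$ or $n$, so it can be supplied to the algorithm.

**Specifying the boundary.** Let $j=\lceil2\sqrt k\rceil$, and let $\mathrm{Ch}_j$ be the Chebyshev polynomial of degree $j$. It is bounded by one on $[-1,1]$ and satisfies $\mathrm{Ch}_j(1+t)\ge1+j^2t$ for $t\ge0$. Therefore

$$W(x)=\frac{\mathrm{Ch}_j\big(\sum_{i\in I}x_i/(k-1)\big)}{\mathrm{Ch}_j\big(k/(k-1)\big)}$$

equals one when $H(x)=1$, and has absolute value at most $1/5$ otherwise. Consider

$$f(x,y)=c\big[d_0(y)+W(x)(d_1(y)-d_0(y))\big].$$

This equals $cd_1$ when $H(x)=1$. By (24), it lies between $\frac35cd_0$ and $\frac75cd_0$ otherwise.

Use as features $d_0$ and the products of $d_1-d_0$ with all multilinear monomials in $x$ of degree at most $j$. Scale them by a constant multiple of $D^{-1/2}$. These features do not depend on $I$. For small $c$ and $\gamma$, we have $\mathcal A_B=0$ with

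$$D=n^{O(\sqrt k)},\qquad B=O_k(\sqrt D).$$

**Recovering the parity.** By (1), the assumed algorithm returns a region with $\mathbb E\,R(\widehat C)\le\varepsilon$. Fix a ball $O\subset S_0\triangle S_1$ at positive distance from both boundaries. For $U$ uniform on $O$, define

$$\widehat H(x)=\mathbf 1\{U\in\widehat C(x)\triangle S_0\}.$$

Then $\widehat H(x)\ne H(x)$ exactly when $U\in\widehat C(x)\triangle C^\star(x)$. Since $|p-1|\gtrsim1$ on $O$,

$$\mathbb P\{\widehat H\ne H\mid\widehat C\}\lesssim R(\widehat C).$$

Let $\vartheta=\mathbb P\{H=1\}=(\beta/(1+\beta))^k$, and take $\varepsilon$ to be a sufficiently small constant multiple of $\vartheta$. By Markov's inequality, with probability at least $0.9$ the error of $\widehat H$ is at most $\vartheta/10$. On this event,

$$\mathbb P\{\widehat H=1,X_i=0\mid\widehat C\}\ \begin{cases}\le\vartheta/10,&i\in I,\\ \ge2\vartheta/3-\vartheta/10,&i\notin I.\end{cases}$$

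By Hoeffding's inequality, $O_k(\log n)$ fresh inputs distinguish these cases for all $i$ with probability at least $0.9$. The total running time is $O_k(n^{K'\sqrt k})$. $\square$

### A.8 Proof of Theorem 3

Constants here depend only on $(q,\alpha)$. Let $o$ be the centre of $\mathcal Y$, and put $t=c(r/m)^{1/3}\le1/20$. Let $S^0,S^+,S^-$ be the balls of radius $1/4$ centred at $o$, $o+te_1$ and $o-te_1$, with signed distances $d^0,d^+,d^-$. Define

$$g^\pm=\begin{cases}d^\pm,&|d^0|\le2t,\\ d^0,&|d^0|>2t.\end{cases}$$

Since $|d^\pm-d^0|\le t$, the function $g^\pm$ lies between $\frac23d^\pm$ and $2d^\pm$.

In (23), take $c_-=c_1\tau$ for a small constant $c_1\le1/4$, and set

$$\tau=\frac{\alpha}{1-|S^0|-c_1}\le1 .$$

Then $c_+>0$. The densities $p^\pm=p[g^\pm]$ have oracle regions $S^\pm$, each with miscoverage $\tau(1-|S^0|)-c_-=\alpha$.

By reflection symmetry, their normalising integrals agree. They therefore differ by $O(t)$ on a set of volume $O(t)$ and coincide elsewhere. Both are at least $\tau/2$, so their Kullback–Leibler divergence is $O(t^3)$.

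Let $X$ be uniform on $\{1,\dots,r\}$. For $\theta\in\{\pm1\}^r$, let $Y\mid X=x$ have density $p^{\theta_x}$. Use features proportional to

$$\big(1,\ \|y-o\|^2,\ (y_1-o_1)e_x\big)\in\mathbb R^{r+2}.$$

A constant multiple of $1/16-\|y-o-\theta_xte_1\|^2$ specifies the boundary exactly. Its coefficient vector has squared norm $\lesssim1+rt^2\lesssim1$, because $m\ge r^{5/2}$.

If two sign vectors differ in one coordinate, the laws of their $3m$ observations have divergence $O(mt^3/r)$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. On the other hand, (G2) shows that every set $A$ satisfies

$$\sum_\pm\int_{A\triangle S^\pm}|p^\pm-\tau|\gtrsim\sum_\pm|A\triangle S^\pm|^2\gtrsim|S^+\triangle S^-|^2\gtrsim t^2 .$$

Thus, for two sign vectors differing only at $x$, the expected values of $R_x(\widehat C(x))$ sum to at least a constant multiple of $t^2$. Averaging over $x$ and $\theta$, as in Assouad's argument, gives

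$$\max_\theta\mathbb E_\theta R(\widehat C)\gtrsim t^2 .$$

Marginal coverage and (1) turn this into the stated lower bound on excess volume. $\square$

## Appendix B: Implementation Details

**Fixed constants.** These are chosen once for $(q,\gamma,\mathcal S)$, in the following order:

1. $\sigma$, from Proposition 2;
2. $\kappa$, $\kappa_1$ and $\epsilon_0$;
3. $\mathcal T$, the points $y_i$ and the degree $J$, from Step 2 of Appendix A.4;
4. the step sizes $\eta_0$ and $\eta_1$;
5. the penalty $K_0$.

They and the template volumes are built into the algorithm. The polynomial $\Psi$ is used only in the analysis.

**Computational cost.** Projecting a fine grid onto the surfaces $\{d_T=\pm\sigma\}$ gives $O((mB)^q)$ checkpoints. When $q=1$, only a constant number are needed. Each bisection uses $O(\log(mB))$ score evaluations, since the score is $mB$-Lipschitz and $h\ge\sigma/m$.

A Newton update costs $O(D^2)$ by the rank-one inverse formula. The coarse learner is stored as a kernel expansion and costs $O(mD)$ per round. There are $O(m^{3/2})$ guide rounds and $O(m^{5/2})$ candidate evaluations during selection. Calibration and each membership test evaluate only the selected candidate. The total is polynomial in $(m,D,B)$, with degree depending only on $q$.
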